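\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\subseteq}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\cxc}{cxc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lab}{lab}

\title{Extension complexity of combinatorial types of polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polytopes with the same face lattice can have very different extension complexity: it is of order $\log n$ for a regular $n$-gon, and of order $\sqrt n$ for a random one. Kwan, Sauermann and Zhao proved that random polytopes have extension complexity of order $\sqrt n$ in every fixed dimension. We ask how much of this is forced by the face lattice, and we answer this question in dimension three.

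First, we prove that the minimum extension complexity over all realisations of the combinatorial type of a random $3$-polytope is typically of order $n^{1/3}$. Second, we show that the upper bound $O(n^{1/3})$ holds for every simplicial or simple $3$-polytope with $n$ vertices. Finally, we determine how much precision this saving requires. If the vertices must have $b$-bit integer coordinates, where $b\ge n^{\eps}$, then the minimum for a random $3$-polytope is of order $\sqrt{n/b}+n^{1/3}$.
\end{abstract}

\section{Introduction}

Any two hexagons have the same face lattice, but they need not be equally hard to describe. The regular hexagon is a projection of a polytope with five facets, whereas a generic hexagon is not (see \cite{PP15}). This difference grows with the number of vertices. Write $\xc(P)$ for the \emph{extension complexity} of a polytope $P$, the least number of facets of a polytope that projects onto $P$. The regular $n$-gon has extension complexity $\Theta(\log n)$, while a generic $n$-gon has extension complexity $\Omega(\sqrt n)$ \cite{BN01,FRT12}.

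Kwan, Sauermann and Zhao \cite{KSZ22} determined the typical behaviour in every fixed dimension $d\ge2$. By a \emph{random $d$-polytope with parameter $n$} we mean either of their two models: the convex hull of $n$ independent uniform points on the unit sphere in $\RR^d$, or the convex hull of $m$ independent uniform points in the unit ball, where $n=m^{(d-1)/(d+1)}$. Such a polytope is simplicial with probability one, and a.a.s.\footnote{That is, with probability tending to $1$ as $n\to\infty$.}\ has $\Theta(n)$ vertices. They proved that its extension complexity is a.a.s.\ $\Theta(\sqrt n)$.

Their lower bound comes from the algebraic independence of the coordinates, and says nothing about the face lattice. In the plane the coordinates are indeed the only obstacle, since the vertices can be moved to those of a regular polygon. For $d\ge3$, however, the face lattice is itself random. How much can be saved by moving the vertices while keeping the face lattice?

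A \emph{realisation} of $P$ is a polytope whose face lattice is isomorphic to that of $P$. We define the \emph{combinatorial extension complexity}
\[
\cxc(P)=\min\{\xc(P')\mid P'\text{ is a realisation of }P\}.
\]
This is the best lower bound on $\xc(P)$ that can be deduced from the face lattice alone. The standard bound of this kind is the rectangle covering number, which is only $O(\log n)$ for simplicial $n$-vertex polytopes of fixed dimension \cite{FKPT13}. Padrol \cite{Pad16} studied extension complexity as a function on the realisation space, and proved lower bounds for \emph{generic} realisations. For the minimum, the published results that we know of only place $\cxc(P)$ between $\Omega(\log n)$ and $O(\sqrt n)$ when $P$ is a random $3$-polytope. Neither bound is tight.

\begin{thm}\label{thm:random}
Let $P$ be a random $3$-polytope with parameter $n$. Then a.a.s.\ $\cxc(P)=\Theta(n^{1/3})$.
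\end{thm}

We prove the lower bound in every fixed dimension $d\ge3$. The upper bound does not use randomness at all.

\begin{thm}\label{thm:all}
Every simplicial or simple $3$-polytope with $n$ vertices has a realisation with extension complexity $O(n^{1/3})$.
\end{thm}

There are exponentially many combinatorial types of simplicial $3$-polytopes with $n$ vertices \cite{Tut62}, so Lemma~\ref{lem:count} below shows that Theorem~\ref{thm:all} is tight for almost all of them. It also follows that the three-dimensional projections of polytopes with at most $k$ facets have $2^{\Theta(k^3)}$ different combinatorial types. For comparison, Alon \cite{Alo86} proved that the polytopes with $k$ facets themselves, in all dimensions together, have at most $2^{(1+o(1))k^3}$ types.

The realisations in Theorem~\ref{thm:all} have exponentially small features. Our last theorem shows that this is unavoidable, and gives the trade-off between precision and extension complexity. Call a polytope \emph{$b$-bit} if its vertices have integer coordinates of absolute value at most $2^b$. Let $\cxc_b(P)$ be the minimum extension complexity of a $b$-bit realisation of a $d$-polytope $P$ in $\RR^d$ (or $\infty$ if there is none).

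\begin{thm}\label{thm:bits}
Fix $\eps>0$. If $n$ is sufficiently large and $b\ge n^\eps$, then every simplicial $3$-polytope $P$ with $n$ vertices satisfies $\cxc_b(P)=O(\sqrt{n/b}+n^{1/3})$. If $P$ is a random $3$-polytope with parameter $n$, then a.a.s.
\[
\cxc_b(P)=\Theta\big(\sqrt{n/b}+n^{1/3}\big)\qquad\text{for all integers }b\ge n^\eps.
\]
\end{thm}

Several of our ingredients have precedents. The lower bounds rest on counting. For bounded coordinates we use a theorem of Averkov, Kaibel and Weltge \cite{AKW18}, which develops a method of Rothvo{\ss} \cite{Rot13}. For arbitrary coordinates we count sign patterns, as Hrube\v s and Talebanfard \cite{HT21} did for polytopes separating a subset of $\{0,1\}^p$ from its complement. They obtained a cube-root lower bound and a square-root upper bound for that problem.

For the upper bound we store many bits in each coefficient of an extended formulation. This ``bit extraction'' is familiar from the theory of neural networks \cite{BMM98}, and Kalmanovich and Kontorovich \cite{KK26} recently used a related construction to find the VC-dimension of polytopes with a given number of vertices. In those settings the construction only has to be correct at finitely many test points, whereas we must control an entire projection. From \cite{KSZ22} we take the idea of colouring the pieces of a polytope so that all pieces of one colour can share the same variables. Our realisations are built from Tutte embeddings and Maxwell--Cremona liftings, which are standard tools for integer realisations of $3$-polytopes \cite{RRS11,Ric96}.

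We collect the results that we quote in Section~\ref{sec:prelim}. Section~\ref{sec:outline} outlines the proofs and describes the remaining sections.

\section{Preliminaries and Notation}\label{sec:prelim}

Extension complexity does not increase under affine maps or under intersection with an affine subspace. It is subadditive under Cartesian products, and it is invariant under polarity. By a theorem of Balas \cite{Bal79}, any polytopes $Q_1,\dots,Q_s$ satisfy
\begin{equation}\label{eq:balas}
\xc(\conv(Q_1\cup\dots\cup Q_s))\le s+\xc(Q_1)+\dots+\xc(Q_s).
\end{equation}

For the lower bounds we need Warren's theorem \cite{War68}, in the version of \cite{Alo95} that allows zero signs, and \cite[Theorem~1]{AKW18}.

\begin{thm}\label{thm:warren}
If $s\ge t$ and $D\ge1$, then $s$ real polynomials of degree at most $D$ in $t$ variables attain at most $(8eDs/t)^t$ sign patterns in $\{-,0,+\}^s$.
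\end{thm}

\begin{thm}\label{thm:akw}
Let $\mathcal P$ be a finite family of at least two polytopes of positive dimension in $\RR^d$. Suppose that they lie in the Euclidean ball of radius $\rho$ about the origin, and have pairwise Euclidean Hausdorff distance at least $\Delta>0$. Then
\[
\max_{P\in\mathcal P}\xc(P)^2\ge\frac{\log|\mathcal P|}{8d\,(1+\log(2\rho/\Delta)+\log\log|\mathcal P|)}.
\]
\end{thm}

For the upper bound we need Tutte's embedding theorem \cite{Tut63}, in its weighted form (see \cite{GGT06,Ric96}).

\begin{thm}\label{thm:tutte}
Assign a point $p_f\in\RR^2$ to each vertex $f$ of a $3$-connected plane graph, so that the outer cycle becomes a strictly convex polygon. Suppose that there are positive edge weights $\omega_{fg}$ with $\sum_{g\sim f}\omega_{fg}(p_g-p_f)=0$ at every other vertex $f$. Then the resulting straight-line drawing is an embedding with strictly convex bounded faces.
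\end{thm}

\subsection{Notation}

Logarithms are to base $2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm, and $\dist$ refers to the latter. Implicit constants may depend on the fixed parameters $d$ and $\eps$.

A \emph{triangulation} is a simple graph on at least four vertices, embedded in the sphere so that all faces are triangles. A realisation of a triangulation $G$ is a simplicial $3$-polytope with boundary complex $G$, and we use the same names for their vertices. The dual graph $G^*$ is cubic and $3$-connected. Its vertices are the triangles of $G$, and its faces are the vertices of $G$.

\section{Proof outlines}\label{sec:outline}

\subsection{The lower bounds}

An extension with $k$ facets has about $k^2$ real coefficients. Its projection can have exponentially many vertices, and as a result each coefficient may contribute up to $O(k)$ bits of information to the combinatorial type. If the projection is $b$-bit, each coefficient contributes only $O(b)$ bits. On the other hand, we show that the type of a random polytope contains $\Omega(n)$ bits of information. This gives $k^3=\Omega(n)$ and $k^2b=\Omega(n)$, respectively.

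\subsection{The upper bounds}

We have to make full use of this capacity. First we show that a table of $n$ bits can be stored in a system of $O(\sqrt{n/b}+b)$ linear inequalities, in such a way that an integral address forces the correct entry. A fractional address may produce nonsense: an error in the address is amplified by a factor of up to $2^{O(b)}$.

The main point is that this nonsense can be buried in the interior of the polytope. Suppose we have an extension of a simplicial polytope $P$ which also reports a binary label for each vertex. We wish to replace each vertex $u$ by a tiny cluster of points $u+\eta w(x)$, where the displacements $w(x)$ are looked up using the label of $u$. Properly colour the graph of $P$, and use one copy of the system for each colour. A fractional label then comes from mixing non-adjacent vertices, which moves the point into the interior of $P$. If $\eta$ is exponentially small in $b$, no error in the lookup can move it out again.

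Each such step multiplies the size of the extension by a constant. We therefore need to reach an arbitrary triangulation from a tetrahedron in a bounded number of steps, using tables of only $O(n)$ bits. We use clusters whose size is a small power of $n$. The displacements in a cluster come from a Tutte embedding inside the normal cone of $u$. They can be recomputed by a small circuit from a short description of the cluster, so they do not have to be stored.

\subsection{Organisation of the rest of the paper}

The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:basic} contains the lemmas on tables and on triangulations, and Section~\ref{sec:burial} contains the ``burial'' argument. We combine them in Section~\ref{sec:upper}. The proof that the displacements give the right combinatorial type is deferred to Section~\ref{sec:geometry}.

\section{Lower-bounding the combinatorial extension complexity}\label{sec:lower}

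The following theorem contains the lower bounds in Theorems~\ref{thm:random} and~\ref{thm:bits}.

\begin{thm}\label{thm:lower}
Fix $d\ge3$ and let $P$ be a random $d$-polytope with parameter $n$. Then a.a.s.\ $\cxc(P)=\Omega(n^{1/3})$, and $\cxc_b(P)=\Omega(\sqrt{n/b})$ for all integers $b\ge1$.
\end{thm}

We deduce it from two lemmas.

\begin{lem}\label{lem:count}
Fix $d$. There are at most $2^{O(k^3)}$ combinatorial types of $d$-polytopes with $\cxc\le k$, and at most $2^{O(k^2b)}$ with $\cxc_b\le k$.
\end{lem}

\begin{lem}\label{lem:spread}
Fix $d\ge3$. There is $c>0$ such that for any family $\mathcal T$ of at most $2^{cn}$ combinatorial types, the type of a random $d$-polytope with parameter $n$ is a.a.s.\ not in $\mathcal T$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal T$ consist of the types with $\cxc\le c'n^{1/3}$, together with those that have $\cxc_b\le c'\sqrt{n/b}$ for some $b\le n$. If $c'>0$ is small enough, Lemma~\ref{lem:count} gives $|\mathcal T|\le(n+1)2^{cn/2}$, so Lemma~\ref{lem:spread} applies. For $b>n$ the second bound is trivial.
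\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
A $d$-polytope $P\su\RR^d$ with $\xc(P)\le k$ is the projection to the first $d$ coordinates of a polytope $Q=\{x\in\RR^h\mid Ax\le c\}$, where $A$ has $k$ rows $A_j$ and $h<k$. Fix $h$, and regard the at most $k^2$ entries of $A$ and $c$ as variables. For a set $I$ of $h$ rows, Cramer's rule writes the solution of $A_Ix=c_I$ as $N_I/\Delta_I$, where $\Delta_I=\det A_I$. Let $v_I$ consist of $\Delta_I$ and the first $d$ coordinates of $N_I$. Consider all the polynomials
\[
\Delta_I,\qquad c_j\Delta_I-A_jN_I,\qquad \det(v_{I_0},\dots,v_{I_d}).
\]
Their signs determine which sets $I$ give vertices of $Q$, and the orientation of every $(d+1)$-tuple of projected vertices. Hence they determine the type of $P$. There are $2^{O(k)}$ of these polynomials, each of degree $O(k)$, so Theorem~\ref{thm:warren} gives the first bound.

For the second bound, let $\mathcal P$ be the family of $b$-bit $d$-polytopes in $\RR^d$ with $\xc\le k$. Their facet inequalities can be written with integer coefficients of size $2^{O(b)}$. Given two distinct members, a vertex of one violates such an inequality of the other by at least $1$, so their Hausdorff distance is at least $2^{-O(b)}$. Also $\log\log|\mathcal P|=O(b)$, as there are only $2^{O(b)}$ possible vertices. Theorem~\ref{thm:akw} now gives $\log|\mathcal P|=O(k^2b)$.
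\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\mu$ be the distribution of one sample point, and let $m$ be the number of sample points (so $m=n$ on the sphere). Put $\rho=n^{-1/(d-1)}$, and let $K$ be the part of the unit ball with $x_d\ge\cos\rho$. In both models $\mu(K)=\Theta(1/m)$.

We first find disjoint sets $Y_0,\dots,Y_d\su K$, each of measure $\Theta(1/m)$, such that any points $y_i\in Y_i$ span a simplex with the following property. Each of its facet hyperplanes cuts off a cap of the ball that lies inside $K$, and if the facet contains $y_0$, then this cap misses the remaining vertex.

Use the affine coordinates $\xi=(x_1,\dots,x_{d-1})/\rho$ and $h=2(1-x_d)/\rho^2$. The ball becomes $\{|\xi|^2+\rho^2h^2/4\le h\}$, and $K$ is its part with $h\le1-o(1)$. Put $\kappa=1/(2d)$, and let $\xi_1,\dots,\xi_d$ be the vertices of a regular simplex in $\RR^{d-1}$ with centre $0$ and circumradius $\kappa$. Consider the points $y_0=(0,0)$ and $y_i=(\xi_i,\kappa^2)$. The facet hyperplanes are $h=\kappa^2$ and $h=-(d-1)\,\xi_i\cdot\xi$ for $1\le i\le d$. The part of $\{|\xi|^2\le h\}$ below any of them has $h\le1/4$, and $y_i$ lies strictly above the hyperplane with index $i$. So we can take the $Y_i$ to be the intersections of the ball with small neighbourhoods of these points, fixed independently of $n$.

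Place $\Theta(n)$ disjoint rotated copies $K_j$ of $K$ in the ball, each with its copies of $Y_0,\dots,Y_d$. Call $K_j$ \emph{full} if it contains exactly $d+1$ sample points, one in each $Y_i$, and call the point in $Y_0$ its \emph{apex}. Call $K_j$ \emph{bare} if it contains exactly $d$ sample points, one in each of $Y_1,\dots,Y_d$. By the multinomial formula, each of these events has probability $\Theta(1)$, and the joint probability of such events for two different caps is $1+o(1)$ times the product. By Chebyshev's inequality, a.a.s.\ there are $\Theta(n)$ full caps and $\Theta(n)$ bare caps.

Let $J$ index the caps that are full or bare, and let $S\su J$ index the full ones. Condition on $J$, on $|S|$, and on the set of sample points that are not apexes. Since the copies of $Y_0$ have equal measure, $S$ is uniformly distributed over the subsets of $J$ of the given size. We may assume that there are $2^{\Omega(n)}$ of these. Let $P^0$ be the convex hull of the non-apex points. For each $j\in J$, the $d$ non-apex points in $K_j$ span a facet $F_j$ of $P^0$. Our random polytope is obtained from $P^0$ by stacking a vertex on $F_j$ for each $j\in S$. Write $P_S$ for its boundary complex.

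Call the facets of $P^0$ other than the $F_j$ \emph{ordinary}. The $F_j$ are vertex-disjoint, so the ordinary facets cover all vertices of $P^0$. They are also connected in the dual graph: since $d\ge3$, a path through $F_j$ can be diverted around a $(d-3)$-face of $F_j$. Fix an ordinary facet $F$. An isomorphism $P_S\to P_{S'}$ that fixes an ordinary facet vertexwise does the same for each adjacent ordinary facet. So if it fixes $F$ vertexwise, then it fixes every vertex of $P^0$, and hence $S=S'$.

It follows that the number of sets $S$ giving any one type is at most the number of ordered facets of that type, which is at most $m^d=n^{O(1)}$. The conditional probability that the type lies in $\mathcal T$ is therefore at most $|\mathcal T|\,2^{-\Omega(n)}$.
\end{proof}

\section{Basic lemmas for the upper bound}\label{sec:basic}

\subsection{Computing with polytopes}

\begin{defn}
Let $X\su\{0,1\}^p$, and let $K$ assign a nonempty polytope $K(z)\su\RR^q$ to each $z\in X$. A \emph{program} for $K$ with \emph{sensitivity} $\Lambda\ge1$ is a polytope $\mathcal R\su\RR^p\times\RR^q$ such that for every $z_0\in X$ we have $\{z_0\}\times K(z_0)\su\mathcal R$ and
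\[
\dist(y,K(z_0))\le\Lambda\|z-z_0\|\qquad\text{for all }(z,y)\in\mathcal R.
\]
Its \emph{size} is $\xc(\mathcal R)$. Functions are the special case in which each $K(z)$ is a point.
\end{defn}

The output of a program for a function with values in $\{0,1\}^q$ can be used as the input of another program. This gives a program for the composition, in which the sizes add and the sensitivities multiply. An unused bit can be carried along at a cost of two inequalities. We may also apply a linear map to the final output, at the cost of multiplying the sensitivity by its norm.

The first part of the next lemma is the usual simulation of circuits by linear inequalities (see \cite{Yan91}). The size of a circuit counts its inputs and its gates.

\begin{lem}\label{lem:circuit}\leavevmode
\begin{itemize}
\item[(i)] A function computed by a Boolean circuit of size $s$ has a program of size $O(s)$ and sensitivity $2^{O(s)}$.
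\item[(ii)] The map sending $R$ strings $z_1,\dots,z_R\in\{0,1\}^q$ to their convex hull has a program of size $O(Rq)$ and sensitivity $R$.
\end{itemize}
\end{lem}

\begin{proof}
Restrict all variables to $[0,1]$. For (i), we may assume that all gates are NAND gates. For a gate with inputs $u,v$ and output $y$, impose $1-u\le y$, $1-v\le y$ and $y\le2-u-v$. The error at $y$ is then at most the sum of the errors at $u$ and $v$.

For (ii), take variables $\lambda_j$ with sum $1$, and vectors $y_j\in\RR^q$ with
\[
y_{jt}\le\lambda_j,\qquad \lambda_j-(1-z_{jt})\le y_{jt}\le z_{jt}.
\]
The output is $\sum_jy_j$. For an integral input, $y_j=\lambda_jz_j$ is feasible. If the input is within $\delta$ of an integral input $z^0$, then $\|y_j-\lambda_jz^0_j\|\le\delta$ for each $j$.
\end{proof}

We now store a table. The proof uses folding, as in \cite{BN01}, through the classical expansion of a parabola in iterates of the tent map (see for example \cite{Yar17}).

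\begin{lem}\label{lem:table}
Let $p,\ell\le b$ be positive integers. Every function $g:\{0,1\}^p\to\{0,1\}^\ell$ has a program of size $O(\sqrt{2^p\ell/b}+b)$ and sensitivity $2^{O(b)}$.
\end{lem}

\begin{proof}
We first encode each word $s\in\{0,1\}^b$ as a point $\omega(s)\in[0,1]^2$, from which $O(b)$ inequalities can recover it. Take variables $t_0,\dots,t_b$ with $t_b=1/2$, and variables $y_1,\dots,y_b$. Write
\[
\alpha_i=2t_{i-1}-t_i,\qquad\beta_i=2-2t_{i-1}-t_i,\qquad\omega=\Big(t_0,\ \sum_{i=1}^b4^{-i}t_i\Big),
\]
and impose
\begin{equation}\label{eq:decoder}
0\le y_i\le1,\qquad y_i\le2^b\alpha_i,\qquad1-y_i\le2^b\beta_i\qquad(1\le i\le b).
\end{equation}
These constraints imply $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i\ge2^{-b}$. By downward induction, they also imply $0\le t_i\le1$.

Given $s$, define $t(s)$ by taking $t_{i-1}=t_i/2$ if $s_i=0$, and $t_{i-1}=1-t_i/2$ if $s_i=1$. Then $\alpha_i=0$ or $\beta_i=0$, respectively, and the other of the two equals $2-2t_i\ge2^{-b}$. So $(t(s),s)$ satisfies \eqref{eq:decoder}. Let $\omega(s)$ be the corresponding value of $\omega$.

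We claim that every solution of \eqref{eq:decoder} and every word $s$ satisfy
\begin{equation}\label{eq:decoder-error}
\|y-s\|\le2^{O(b)}\delta,\qquad\text{where }\delta=\|\omega-\omega(s)\|.
\end{equation}
With $\varphi(t)=t(1-t)$, we have $\alpha_i\beta_i=4\varphi(t_{i-1})-\varphi(t_i)-t_i$. Hence
\[
\sum_{i=1}^b4^{-i}\alpha_i\beta_i=\varphi(\omega_1)-\omega_2-4^{-b-1}.
\]
The right-hand side vanishes at $\omega(s)$, so it is at most $2\delta$. Since $\max\{\alpha_i,\beta_i\}\ge2^{-b-1}$, we get $\min\{\alpha_i,\beta_i\}\le2^{3b+2}\delta$. Now $t_i=T(t_{i-1})-\min\{\alpha_i,\beta_i\}$, where $T(t)=\min\{2t,2-2t\}$ is $2$-Lipschitz, while $t_i(s)=T(t_{i-1}(s))$. By induction, $|t_i-t_i(s)|\le2^{O(b)}\delta$ for all $i$. Thus $\alpha_i\le2^{O(b)}\delta$ if $s_i=0$, and $\beta_i\le2^{O(b)}\delta$ if $s_i=1$. Together with \eqref{eq:decoder}, this proves \eqref{eq:decoder-error}.

Next, let $p_0\le p$ be maximal with $2^{p_0}\ell\le b$. Split an input into three strings $(i,j,k)$, where $k$ has length $p_0$ and the lengths of $i$ and $j$ differ by at most one. Each of $i$ and $j$ has $O(\sqrt{2^p\ell/b}+1)$ possible values. For each $(i,j)$, concatenate the values $g(i,j,\cdot)$ and pad the result to a word $s_{ij}\in\{0,1\}^b$.

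For an input $z\in[0,1]^p$, take probability vectors $(\lambda_i)$ and $(\mu_j)$ such that $\sum_i\lambda_i\,i$ and $\sum_j\mu_j\,j$ are the first two parts of $z$. For every $j$, impose the four inequalities
\[
\Big\|\omega-\sum_i\lambda_i\,\omega(s_{ij})\Big\|\le1-\mu_j.
\]
At an integral input $z_0=(i_0,j_0,k_0)$, the point $\omega=\omega(s_{i_0j_0})$ is feasible. For any input $z$, both $1-\lambda_{i_0}$ and $1-\mu_{j_0}$ are at most $p\|z-z_0\|$, and so $\|\omega-\omega(s_{i_0j_0})\|\le2p\|z-z_0\|$. By \eqref{eq:decoder-error}, we have a program for $(i,j,k)\mapsto(s_{ij},k)$ with the required size and sensitivity. Finally, a circuit of size $O(b)$ selects the $k$-th block of $s_{ij}$, and we apply Lemma~\ref{lem:circuit}(i).
\end{proof}

\subsection{Coarsening a triangulation}

A triangulation $G$ is a \emph{coarsening} of a triangulation $G'$ if we are given a subgraph $H\su(G')^*$ that is a subdivision of $G^*$. The vertices of degree three in $H$ are its \emph{branch vertices}, and the paths corresponding to edges of $G^*$ are its \emph{segments}. Each vertex $u$ of $G$ corresponds to a face $F_u$ of $H$. The \emph{children} of $u$ are the vertices of $G'$ whose faces in $(G')^*$ lie in $F_u$, and $u$ is their \emph{parent}.

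We call the vertices of $(G')^*$ outside $H$ \emph{inner}. A \emph{bridge} is either an edge outside $H$ with both ends in $H$, or a component of $(G')^*-V(H)$ together with its edges to $H$. Its vertices in $H$ are its \emph{attachments}. Since $(G')^*$ is cubic, no branch vertex is an attachment, and every other vertex of $H$ lies on exactly one bridge edge. A bridge is \emph{local} to a segment if all its attachments lie on that segment. The coarsening is \emph{stable} if there are no local bridges.

The bridge edges in $F_u$ are dual to the edges between children of $u$. So if $u$ has at most $R$ children, then there are at most $3R$ of them.

\begin{lem}\label{lem:coarsen}
Let $r\ge2$. Every triangulation $G'$ with $n$ vertices has a stable coarsening with at most $\max\{4,27n/r\}$ vertices, each of which has at most $50r^2$ children.
\end{lem}

In a triangulation with at least five vertices, an edge is \emph{contractible} if its ends have exactly two common neighbours. Contracting such an edge, and merging parallel edges, gives a triangulation.

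\begin{lem}\label{lem:light}
In a triangulation with $N\ge5$ vertices, declare $h$ vertices to be heavy and the others to be light. If no contractible edge has two light ends, then $N\le27h$.
\end{lem}

\begin{proof}
The neighbours of a vertex $v$ form a cycle whose chords do not cross, and $vx$ is contractible exactly when $x$ lies on no chord. If $v$ has degree three, all its edges are contractible. Otherwise, extend the chords to a triangulation of a polygon and take two non-consecutive ears. This gives contractible edges from $v$ to two non-adjacent vertices. So every light vertex has either at least three heavy neighbours, or exactly two that are non-adjacent. By the edge bound for planar bipartite graphs, at most $2h$ light vertices are of the first kind.

Regard each light vertex of the second kind as an edge joining its two heavy neighbours. This gives a loopless plane multigraph $M$ on the heavy vertices, and we may assume that it has at least two edges. Call a face of $M$ \emph{empty} if it has length two and has no vertex of the triangulation in its interior. By Euler's formula, the sum of $(\text{length}-2)$ over all faces is at most $2h$. Also, at most $3h$ vertices lie in the interiors of faces. So there are at most $5h$ non-empty faces, and their total length is at most $12h$.

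Call an edge of $M$ \emph{plain} if it has empty faces on both sides. At most $12h$ edges are not plain. Each empty face is a quadrilateral of the triangulation, and its diagonal joins its two light vertices. So a plain $v$ has degree four, with light neighbours $v_1$ and $v_2$. These are adjacent, since $vv_1$ is not contractible. If $v_1$ is also plain, then three empty faces cover the sphere, so $N=5$ and we are done. Otherwise, every plain edge shares an empty face with a non-plain edge, and a non-plain edge borders at most one empty face. Hence $M$ has at most $24h$ edges, and $N\le h+2h+24h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarsen}]
Starting from $G'$, call a vertex heavy if it represents at least $r$ original vertices. Contract contractible edges with two light ends, until there are none or only four vertices remain. By Lemma~\ref{lem:light}, the resulting triangulation $G$ has at most $\max\{4,27n/r\}$ vertices. In the dual graph, each contraction deletes an edge and suppresses its two ends. So $G$ is a coarsening, given by some $H$, in which each vertex has fewer than $2r$ children.

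We remove the local bridges by a rerouting argument that goes back to Tutte \cite{Tut63}. For a segment $S$, let $Z_S$ be the union of $S$ and the bridges local to it. The graph $H-V(S)$ is connected, since $G^*$ is $3$-connected. Hence the vertices outside $Z_S$ induce a connected graph. Replace $S$ by a path $S'\su Z_S$ with the same ends, chosen so that the component $K$ of $(G')^*-V(S')$ containing those vertices is as large as possible.

Call a vertex of $S'$ \emph{anchored} if it has a neighbour in $K$. The unanchored vertices are exactly the attachments of bridges local to $S'$, and these bridges lie in $Z_S$. If an anchored vertex lay between two attachments of such a bridge, then rerouting through the bridge would enlarge $K$. So any unanchored vertex would be separated from $K$ by the nearest anchored vertex on each side. This contradicts $3$-connectivity, and hence no bridge is local to $S'$.

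Every bridge changed by this operation has an attachment on $S$ beforehand, and every new bridge has an attachment on $S'$, because $Z_S$ is connected. Thus the bridges local to other segments stay the same. Treating all segments in turn gives a stable coarsening.

It remains to count children. The graph $Z_S$ lies in the disc formed by the two faces of the original $H$ that meet along $S$. So rerouting $S$ transfers fewer than $4r$ children, and only between these two faces. Now suppose that, in the original $H$, a segment $S$ on the boundary of $F_u$ has a local bridge $B$. Then some bridge inside $F_u$ is attached to $S$. Otherwise, by planarity, the two edges of $S$ just beyond the outermost attachments of $B$ would form an edge cut. The bridges inside $F_u$ have at most $12r$ attachments, so $u$ ends with at most $2r+12r\cdot4r\le50r^2$ children.
\end{proof}

\subsection{Expanding a polytope}\label{subsec:expand}

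Let $G$ be a stable coarsening of $G'$, and let $P$ be a realisation of $G$. Orient $(G')^*$ so that $H$ agrees with the normal fan of $P$, drawn on a sphere and seen from outside. We assign a vector $a_f\in\RR^3$ to each vertex $f$ of $(G')^*$, as follows.
\begin{itemize}
\item If $f$ is a branch vertex, choose an outer normal $a_f$ of the corresponding facet of $P$.
\item On a segment $f_0,f_1,\dots,f_s$, put $a_{f_j}=(s-j)a_{f_0}+ja_{f_s}$ for $0<j<s$.
\item At the inner vertices, solve the equations $3a_f=\sum_{g\sim f}a_g$.
\end{itemize}
The last system has a positive definite matrix. By the maximum principle, it expresses each inner $a_f$ as a convex combination of the vectors at the attachments of its bridge, with all coefficients positive.

Next we assign a \emph{displacement} $w(x)\in\RR^3$ to each vertex $x$ of $G'$. Put $w=0$ at one child of each $u$, and require
\begin{equation}\label{eq:jump}
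w(x)-w(y)=a_f\times a_g
\end{equation}
whenever a bridge edge, traversed from $f$ to $g$, has $x$ on its left and $y$ on its right. The sum of these differences around an inner vertex $f$ is $a_f\times3a_f=0$. Since $F_u$ is a disc, $w$ is well defined.

\begin{lem}\label{lem:expand}
Choose a number $c_u>0$ for each vertex $u$ of $P$. For all sufficiently small $\eta>0$, placing each child $x$ of each $u$ at the point $u+\eta c_uw(x)$ gives a realisation of $G'$.
\end{lem}

We prove Lemma~\ref{lem:expand} in Section~\ref{sec:geometry}.

\section{The ``burial'' argument}\label{sec:burial}

In this section all $3$-polytopes are \emph{labelled}, meaning that the vertices $v$ carry distinct binary strings $\lab(v)$ of a common length. A point $x$ is \emph{$\gamma$-deep} in $P$ if every $x'$ with $\|x'-x\|\le\gamma$ lies in $P$.

\begin{defn}
For $0<\gamma\le1$, let $J_\gamma(P)$ be the convex set of pairs $(x,z)$ such that $x$ is $\gamma$-deep in $P$ and $\|z\|\le1/\gamma$. For a nonempty set $U$ of vertices, write $\widehat U=\{(v,\lab(v))\mid v\in U\}$. A \emph{$\gamma$-lift} of $U$ is a polytope $Q$ with
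\[
\widehat U\su Q\su\conv\big(\widehat U\cup J_\gamma(P)\big).
\]
\end{defn}

So a lift may contain incorrect labels, as long as they are buried deep inside $P$. A $\gamma$-lift of the whole vertex set projects onto $P$. The convex hull of $\gamma$-lifts of several sets is a $\gamma$-lift of their union, and a $\gamma$-lift remains one if $\gamma$ is decreased.

\begin{lem}\label{lem:burial}
Let $P$ and $P'$ be labelled $3$-polytopes. Suppose that each vertex $v$ of $P'$ is written as $v=\pi(v)+\eta w(v)$, where $\pi$ maps onto the vertex set of $P$, and $\|w(v)\|\le W$ for some $W\ge1$. Let $U'$ be a nonempty set of vertices of $P'$, and let $U=\pi(U')$. Assume that
\begin{itemize}
\item[(1)] $Q$ is a $\gamma$-lift of $U$, and the midpoint of any two distinct vertices in $U$ is $\gamma$-deep in $P$;
\item[(2)] $\mathcal R$ is a program with sensitivity $\Lambda$ for the map
\begin{equation}\label{eq:cluster}
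\lab(u)\mapsto K_u=\conv\{(w(v),\lab(v))\mid v\in U',\ \pi(v)=u\}\qquad(u\in U);
\end{equation}
\item[(3)] $0<\eta\le\gamma^2/(8\Lambda W)$.
\end{itemize}
Then $U'$ has a $\gamma/(3\Lambda)$-lift with extension complexity at most $\xc(Q)+\xc(\mathcal R)$.
\end{lem}

\begin{proof}
Define
\[
Q'=\{(x+\eta y,z')\mid(x,z)\in Q\text{ and }(z,y,z')\in\mathcal R\text{ for some }z\}.
\]
Then $\xc(Q')\le\xc(Q)+\xc(\mathcal R)$ and $\widehat{U'}\su Q'$. Consider any $x,z,y,z'$ as in this definition.

The point $(x,z)$ is a convex combination of points of $\widehat U$ and $J_\gamma(P)$. By (1), the midpoint of two distinct points of $\widehat U$ lies in $J_\gamma(P)$. We can therefore move equal weights from two such points to their midpoint, until at most one point of $\widehat U$ remains. This gives
\[
(x,z)=(1-\theta)(u,\lab(u))+\theta(x_1,z_1)
\]
with $u\in U$ and $0\le\theta\le1$, where $(x_1,z_1)\in J_\gamma(P)$ if $\theta>0$. If $\theta=0$, then $(y,z')\in K_u$, so $(x+\eta y,z')\in\conv\widehat{U'}$.

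Suppose that $\theta>0$. Since $\|z-\lab(u)\|\le2\theta/\gamma$, condition (2) gives $(y,z')=(y_0,z_0')+\theta(e,e')$, where $(y_0,z'_0)\in K_u$ and $\|(e,e')\|\le2\Lambda/\gamma$. Hence
\[
(x+\eta y,z')=(1-\theta)\,(u+\eta y_0,\ z_0')+\theta\,(x_1+\eta y_0+\eta e,\ z_0'+e').
\]
The first point on the right lies in $\conv\widehat{U'}$. We check that the second lies in $J_{\gamma/(3\Lambda)}(P')$. Every vertex of $P$ is within $\eta W$ of $P'$, so comparing support functions shows that $x_1$ is $(\gamma-\eta W)$-deep in $P'$. By (3), the depth of $x_1+\eta y_0+\eta e$ in $P'$ is therefore at least
\[
\gamma-2\eta W-2\eta\Lambda/\gamma\ge\gamma/2\ge\gamma/(3\Lambda).
\]
Finally, $\|z_0'+e'\|\le1+2\Lambda/\gamma\le3\Lambda/\gamma$.
\end{proof}

\section{Upper-bounding the combinatorial extension complexity}\label{sec:upper}

All our upper bounds follow from one proposition.

\begin{prop}\label{prop:main}
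Fix $\eps>0$. Let $n$ be sufficiently large, and let $b$ be an integer with $n^\eps\le b\le n^{1/3}$. Then every triangulation with $n$ vertices has an $O(b)$-bit realisation with extension complexity $O(\sqrt{n/b})$.
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:random}, \ref{thm:all} and~\ref{thm:bits}]
Apply Proposition~\ref{prop:main} with exponent $\min\{\eps/2,1/4\}$, and let $C_0$ be the constant in its bound on the number of bits. Given $b\ge n^\eps$, use the proposition with $\lfloor\min\{b/C_0,n^{1/3}\}\rfloor$ in place of $b$. This proves the first part of Theorem~\ref{thm:bits}, and the simplicial case of Theorem~\ref{thm:all}. The simple case follows by polarity. A random $3$-polytope is a.a.s.\ simplicial with $\Theta(n)$ vertices, so the remaining statements follow from these upper bounds and Theorem~\ref{thm:lower}.
\end{proof}

The rest of this section proves Proposition~\ref{prop:main}. Note that $b\le\sqrt{n/b}$. Let $C\ge10$ be an absolute constant, to be specified in the proof of Claim~\ref{claim:program}. Put $r=\lceil n^{\eps/(2C)}\rceil$, so that $r^C\le b$ for large $n$.

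Apply Lemma~\ref{lem:coarsen} to the given triangulation once with parameter $r^2$, and then repeatedly with parameter $r$. After $t=O(1)$ steps we reach the tetrahedron. Number the triangulations $G_0,\dots,G_t$, so that $G_0$ is the tetrahedron and $G_i$ is a stable coarsening of $G_{i+1}$. Writing $n_i$ for the number of vertices of $G_i$, we have
\begin{equation}\label{eq:few}
n_i=O(n/r^2)\qquad\text{for }i<t.
\end{equation}
Put $R_t=50r^4$, and $R_i=50r^2$ for $i<t$. Each vertex of $G_i$ has at most $R_{i+1}$ children.

Our coordinates will be polynomials in a small parameter $\tau$. Call a polynomial in $\ZZ[\tau]$ \emph{$R$-short} if its degree is $O(1)$ and its coefficients have $O(R)$ bits. The implicit constants may grow with $i$, which is harmless as $t=O(1)$. Since $r^4=o(b)$, a nonzero $R_t$-short polynomial has the sign of its lowest nonzero coefficient throughout $(0,2^{-b}]$.

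\begin{claim}\label{claim:induction}
For each $i\le t$, we can label the vertices of $G_i$ by the numbers $0,\dots,n_i-1$ in binary, and give them $R_i$-short coordinates, so that the following hold.
\begin{itemize}
\item[(a)] For all $0<\tau\le2^{-b}$, these coordinates give a realisation $P_i(\tau)$ of $G_i$.
\item[(b)] Every nonempty set of vertices of $P_i(2^{-b})$ has a $2^{-O(b)}$-lift with extension complexity $O(\sqrt{n/b})$.
\end{itemize}
\end{claim}

The case $i=t$ implies Proposition~\ref{prop:main}. Indeed, (b) bounds the extension complexity of $P_t(2^{-b})$, and rescaling by a bounded power of $2^b$ makes this polytope $O(b)$-bit.

\begin{proof}[Proof of Claim~\ref{claim:induction}]
For $i=0$, take a fixed integral tetrahedron and the lifts $\conv\widehat U$. Now suppose that the claim holds for some $i<t$, and write $R=R_{i+1}$.

Apply the construction of Section~\ref{subsec:expand} to $P_i(\tau)$, taking each facet normal to be a cross product of two edge vectors. These normals are $r^2$-short, and so are the vectors on the segments. Let $\Delta_u$ be the determinant of the system for the $O(R)$ inner vertices in $F_u$, or $1$ if there are none. It is a positive integer of size $2^{O(R)}$. By Cramer's rule, for each such inner vertex $f$, the vector $\Delta_ua_f$ is a combination of vectors at attachments with integer coefficients between $0$ and $\Delta_u$. Multiply the displacements of the children of $u$ by $c_u=\Delta_u^2$, and from now on write $w$ for the result. By \eqref{eq:jump}, the coordinates of each $w(x)$ are $R$-short.

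We use the following statement, which is proved below.

\begin{claim}\label{claim:program}
The labels of $G_{i+1}$, and the children at which $w=0$, can be chosen so that the following holds at $\tau=2^{-b}$. For every nonempty set $U'$ of vertices of $G_{i+1}$, the map \eqref{eq:cluster}, with $\pi$ the parent map, has a program of size $O(\sqrt{n/b})$ and sensitivity $\Lambda=2^{O(b)}$.
\end{claim}

Define $P_{i+1}(\tau)$ by placing each child $x$ of $u$ at $u+\tau^Ew(x)$, where $E$ is a sufficiently large constant integer. These coordinates are $R$-short.

For (a), first place the points at $u+\eta w(x)$, with a second variable $\eta$. For a triangle $f$ of $G_{i+1}$ and a vertex $y\notin f$, the orientation determinant of the four points is a polynomial $D(\tau,\eta)=\sum_j\eta^jD_j(\tau)$. The points realise $G_{i+1}$ exactly when, for each $f$, these determinants have the same nonzero sign for all $y$. By Lemma~\ref{lem:expand}, this happens whenever $\tau$ is small and $\eta$ is sufficiently small in terms of $\tau$. In that regime, $D$ has the sign of the lowest nonzero coefficient of the first nonzero $D_j$. If $E$ exceeds the degrees of all the $D_j$, this is also the lowest nonzero coefficient of $D(\tau,\tau^E)$. The latter polynomial is $R$-short, so (a) follows.

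For (b), put $\tau=2^{-b}$, and properly colour $G_i$ with five colours. By \eqref{eq:balas}, it suffices to treat a set $U'$ whose set $U$ of parents has only one colour. Two distinct vertices in $U$ are non-adjacent, so they share no facet of the simplicial polytope $P_i(\tau)$. Their midpoint is therefore an interior point. Since $P_i(\tau)$ becomes $O(b)$-bit after rescaling by $2^{O(b)}$, this midpoint is $2^{-O(b)}$-deep. By the induction hypothesis, condition (1) of Lemma~\ref{lem:burial} now holds with $\gamma=2^{-O(b)}$ and $\xc(Q)=O(\sqrt{n/b})$.

Condition (2) is Claim~\ref{claim:program}, and we may take $W=2^{O(b)}$. None of $\gamma$, $\Lambda$ and $W$ depends on $E$, so condition (3) holds for $\eta=2^{-Eb}$ if the constant $E$ is large enough. Lemma~\ref{lem:burial} gives the required lift.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:program}]
For each vertex $u$ of $G_i$, form a plane graph $D_u$ from the boundary cycle of $F_u$ and the bridges inside it. Replace each maximal run of segments to which none of these bridges is attached by a single edge. (If there are no bridges in $F_u$, then $u$ has one child, with $w=0$, and we leave $D_u$ empty.) The bounded faces of $D_u$ correspond to the children of $u$.

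Each segment has $O(R)$ vertices, since its internal vertices are attachments of bridges in the two adjacent faces. Also, $D_u$ retains $O(R)$ segments. So $D_u$ has $O(R^2)$ vertices. Each vertex of $G_{i+1}^*$ occurs in at most three of the graphs $D_u$, so their total size is $O(n)$.

A connected plane graph can be encoded with $O(1)$ bits per edge and decoded in polynomial time (see for example \cite{KW95}). Fix such an encoding of each $D_u$, with its orientation, its outer face and its branch vertices marked. Decoding lists the children of $u$ in some order. Give them consecutive labels in this order, and put $w=0$ at the first one. These choices do not depend on $U'$.

The \emph{record} of $u$ consists of
\begin{itemize}
\item the encoding of $D_u$;
\item the coefficients of $a_f$, for each branch vertex $f$ in $D_u$;
\item the label of the first child, and one bit per child to indicate membership in $U'$;
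\item a header of $O(\log n)$ bits giving the lengths of these fields.
\end{itemize}
Each record has $O(r^8)$ bits, and hence at most $\ell=r^9$ bits. There are $O(n_i)$ branch vertices, each occurring in at most three records, and their vectors are $r^2$-short. By \eqref{eq:few}, the total length of all records is
\[
O(n+n_ir^2+n_i\log n)=O(n).
\]

Concatenate the records and cut the result into blocks of length $\ell$. We use two tables. The first sends $\lab(u)$ to the block number and offset at which the record of $u$ starts. The second sends a block number to the contents of that block and the next. Both tables have $O(n)$ bits, and their addresses and entries have length at most $b$. By Lemma~\ref{lem:table}, both have programs of size $O(\sqrt{n/b})$ and sensitivity $2^{O(b)}$.

From the two blocks and the offset we can extract the record of $u$. We can then compute the vectors on the retained segments, solve the linear system at the inner vertices, and find the displacements from \eqref{eq:jump}. For each child $x\in U'$ we output a bit string of fixed length, consisting of $\lab(x)$ and the binary digits of the positive and negative parts of the coefficients of $w(x)$. We repeat strings so that there are exactly $R$ of them. This is a fixed algorithm, whose running time is polynomial in $\ell$. It is therefore performed by a circuit whose size and output length are at most $r^C$, for an absolute constant $C$. This is the constant used to define $r$, so $r^C\le b$.

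Compose the two tables with the program for this circuit, and then with the convex hull program, both from Lemma~\ref{lem:circuit}. The last two programs have size $O(b)$ and sensitivity $2^{O(b)}$. Finally, at $\tau=2^{-b}$ the pair $(w(x),\lab(x))$ is a fixed linear function of the output string for $x$, and this function has norm $2^{O(b)}$. Applying it gives the required program.
\end{proof}

\section{Subdividing the normal cones}\label{sec:geometry}

It remains to prove Lemma~\ref{lem:expand}, and we return to the notation of Section~\ref{subsec:expand}. Fix a vertex $u$ of $P$, and let $N$ be its normal cone. Choose a linear functional $\sigma$ that is positive on $N\setminus\{0\}$, and let $\Pi$ be the polygon $N\cap\{\sigma=1\}$. For each vertex $f$ of $(G')^*$ in the closure of $F_u$, put $p_f=a_f/\sigma(a_f)\in\Pi$.

The boundary cycle of $F_u$ is drawn in order along the boundary of $\Pi$, with one segment on each side. By stability, the attachments of each bridge meet the relative interiors of at least two sides. So all inner vertices are drawn in the interior of $\Pi$, and
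\begin{itemize}
\item[($\star$)] if $fg$ is a bridge edge in $F_u$ and $f$ is an attachment, then $p_g$ is not on the line through the side containing $p_f$.
\end{itemize}

\begin{claim}\label{claim:drawing}
The points $p_f$ give a straight-line embedding of the part of $(G')^*$ in the closure of $F_u$. It divides $\Pi$ into convex polygons $\Pi_x$, one for each child $x$ of $u$. All angles at inner vertices are less than $\pi$.
\end{claim}

\begin{proof}
Consider a bridge $B$ in $F_u$ that is not a single edge. It has at least three attachments, since $(G')^*$ is $3$-connected. Join them by a cycle, in their cyclic order, to obtain a cubic plane graph $B^+$. An edge cut of $B^+$ that does not split this cycle is also an edge cut of $(G')^*$. An edge cut that does split it contains two cycle edges and an edge of $B$, because $B$ is connected. So $B^+$ is $3$-edge-connected and, being cubic, $3$-connected.

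At each inner vertex $f$, the equation $3a_f=\sum_{g\sim f}a_g$ gives
\[
\sum_{g\sim f}\sigma(a_f)\sigma(a_g)(p_g-p_f)=0.
\]
By ($\star$), we can prolong the edges of $B$ slightly past their attachments, until they meet a strictly convex curve closely surrounding $\Pi$. Their new ends are in the same cyclic order, and rescaling the weights of these edges preserves the equations. By Theorem~\ref{thm:tutte}, applied to $B^+$, the bridge $B$ is drawn with its given embedding, and its angles at inner vertices are less than $\pi$.

Each bridge is drawn within the convex hull of its attachments. The attachments of two different bridges in $F_u$ lie in disjoint arcs of the boundary of $\Pi$. By stability, neither arc is contained in one side, so their convex hulls are disjoint. Hence the whole drawing is an embedding. Each face is a simple polygon with all angles at most $\pi$, and is therefore convex.
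\end{proof}

We next lift this drawing, as in the Maxwell--Cremona correspondence. Recall that a vertex $f$ of $(G')^*$ is a triangle of $G'$.

\begin{claim}\label{claim:maximisers}
Let $f$ be a triangle of $G'$.
\begin{itemize}
\item[(A)] Among the vertices $u$ of $P$, the value $a_f\cdot u$ is maximised exactly at the parents of the vertices of $f$.
\item[(B)] Among the children $x$ of any such parent, the value $a_f\cdot w(x)$ is maximised exactly at the children that belong to $f$.
\end{itemize}
\end{claim}

\begin{proof}
The vector $a_f$ lies on a ray of the normal fan if $f$ is a branch vertex. It lies in the relative interior of a two-dimensional cone if $f$ is another vertex of $H$, and in the interior of a three-dimensional cone if $f$ is inner. In each case it lies in the normal cone of $u$ exactly when $f$ is in the closure of $F_u$. This proves (A).

For (B), define $\Phi:N\to\RR$ by $\Phi(a)=a\cdot w(x)$ on the cone over $\Pi_x$. If a bridge edge from $g$ to $g'$ has $x$ on its left and $y$ on its right, then
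\[
a\cdot(w(x)-w(y))=\det(a_g,a_{g'},a).
\]
This vanishes along the edge, and is positive on the side of $\Pi_x$. So $\Phi$ is continuous, with a strictly convex fold along every bridge edge. It follows that $\Phi$ is convex, that $\Phi(a)=\max_xa\cdot w(x)$, and that $x$ attains this maximum exactly on the cone over $\Pi_x$. By Claim~\ref{claim:drawing}, we have $p_f\in\Pi_x$ exactly when $x\in f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Write $x(\eta)=u+\eta c_uw(x)$ for a child $x$ of $u$, and fix a triangle $f$ of $G'$. We first show that, as $\eta\to0$, two edges of the corresponding triangle in $\RR^3$ have linearly independent limiting directions, both orthogonal to $a_f$.
\begin{itemize}
\item If $f$ is a branch vertex, these directions are two edge vectors of a facet of $P$.
\item If $f$ is an attachment of a bridge edge $fg$ in $F_u$, and lies on the segment between $F_u$ and $F_{u'}$, they are $u'-u$ and $a_f\times a_g$. They are independent, because $a_f$ is orthogonal to $u'-u$ while, by ($\star$), $a_g$ is not.
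\item If $f$ is inner, they are $a_f\times a_g$ and $a_f\times a_{g'}$ for two neighbours $g,g'$. They are independent, because $p_f,p_g,p_{g'}$ are not collinear by Claim~\ref{claim:drawing}.
\end{itemize}
Thus the plane through the three points has a normal $a_f(\eta)$ that tends to $a_f$.

Let $y\notin f$ be a vertex of $G'$, with parent $u$. If no vertex of $f$ is a child of $u$, then (A) shows that $y(\eta)$ lies strictly on the negative side of this plane for small $\eta$. Otherwise, let $x\in f$ be a child of $u$. By (B), for small $\eta$ we have
\[
a_f(\eta)\cdot(y(\eta)-x(\eta))=\eta c_u\,a_f(\eta)\cdot(w(y)-w(x))<0.
\]
So every triangle of $G'$ spans a facet of the convex hull of the points $x(\eta)$, and this facet contains none of the other points. Each edge of such a facet lies in a second one. Since the dual graph of a polytope is connected, there are no further facets.
\end{proof}

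\section{Concluding remarks}

We have determined how far the extension complexity of a random $3$-polytope can be reduced by changing its realisation. Several questions remain.

First, our upper bound is restricted to dimension three. For a random $d$-polytope with $d\ge4$ fixed, Theorem~\ref{thm:lower} and \cite{KSZ22} place $\cxc(P)$ between $\Omega(n^{1/3})$ and $O(\sqrt n)$. The proof of Lemma~\ref{lem:burial} works in every dimension, but Lemmas~\ref{lem:coarsen} and~\ref{lem:expand} rely on planarity. It is conceivable that in high dimension a random face lattice constrains its realisations so strongly that the exponent $1/3$ cannot be reached.

Second, does Theorem~\ref{thm:all} hold for $3$-polytopes that are neither simplicial nor simple? We used the fact that realising a triangulation is an open condition on the vertices. In general, the displacements in different clusters would also have to keep the larger facets exactly planar.

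Finally, each step of our construction loses a constant factor, which is why Theorem~\ref{thm:bits} assumes $b\ge n^\eps$. The lower bound $\Omega(\sqrt{n/b})$ holds for every $b$. It would be interesting to know whether it is attained for random $3$-polytopes when $b$ is a large constant multiple of $\log n$.

\end{document}
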